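# Convex functionals for which $C_0^1$ minimizers are, and are not, $W_0^{1,p}$ minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semilinear functionals, local minimality in $C_0^1$ implies local minimality in $H_0^1$ by a theorem of Brezis and Nirenberg. We determine how much convexity this principle needs. On a smooth bounded domain in $\mathbb R^n$, $n\ge2$, consider scalar Lagrangians that are locally Hölder in $x$, locally Lipschitz in $u$, convex in the gradient with modulus $\omega$, and $p$-coercive up to a term of at most critical growth. For minimizers of class $C^1$, the principle holds throughout this class if and only if $\int_0^1\log\log(e/\omega(t))\,dt<\infty$. In particular, strict convexity is not enough. The principle fails on an annulus for an autonomous functional whose integrand is $C^1$, strictly convex in the gradient, and of quadratic growth.

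*Mathematics Subject Classifications:* 35J60, 49K10, 49N60.
*Key words:* local minimizer, modulus of convexity, orthotropic operator, boundary gradient estimate.

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^n$ is a bounded domain with smooth boundary, and $C_0^1$ consists of the functions in $C^1(\overline\Omega)$ that vanish on $\partial\Omega$. A perturbation that is small in $W_0^{1,p}$ may be steep on a small set. So local minimality in $W_0^{1,p}$ asks more than local minimality in $C_0^1$.

One might expect strict convexity in the gradient to remove the difference. The following example shows that it does not. Call $0$ and the numbers
$$\pm2^i(1+j2^{-l}),\qquad i\in\mathbb Z,\quad j=0,\dots,2^l-1,$$
the *nodes of level* $l\ge0$. Let $g_l$ be the piecewise affine interpolant of $t^2$ at these nodes, and let $g$ be the convex combination of the $g_l$ with weights proportional to $\exp(-\exp 2^l)$. Then $g$ is strictly convex and $t^2\le g(t)\le2t^2$. On the annulus $\{1<|x|<2\}$, $n\ge2$, we shall find $F\in C^2(\mathbb R)$, with $F''$ bounded, such that $0$ is a local minimizer of
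$$\Phi(u)=\int_\Omega\Big[\sum_{i=1}^n g(u_{x_i})-F(u)\Big]dx\tag{1.1}$$
in $C_0^1$, but in no space $W_0^{1,p}$ with $p<\infty$.

Brezis and Nirenberg [1] proved that the two notions agree for $\int\frac12|\nabla u|^2-F(x,u)$. Their theorem was extended to the $p$-Laplacian in [2, 3, 4], and Li and Xuan [3] also treated linear operators in divergence form. Variable exponents and exponential nonlinearities are covered in [5, 6]. These proofs rest on $C^{1,\alpha}$ estimates, which fail even for uniformly convex integrands [7]. Another line of work obtains strong local minimality from a positive second variation [8, 9, 10], which a $C_0^1$ minimizer need not have.

This paper locates the exact borderline. A *modulus* is a function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t^2$ is nondecreasing with values in $(0,1]$. A continuous function $G$ is *$\omega$-convex* on a ball if, for some $c>0$ and all $\xi,\zeta$ in that ball,
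$$G(\xi)+G(\zeta)-2G\big(\tfrac{\xi+\zeta}2\big)\ge c\,\omega(|\xi-\zeta|).\tag{1.2}$$
The monotonicity of $\omega(t)/t^2$ costs nothing. A second difference with step $mh$ is a sum of $m^2$ second differences with step $h$, so the best bound in (1.2) for a strictly convex $G$ on a closed ball is comparable to a modulus. The decisive condition is
$$\int_0^1\log\log\frac{e}{\omega(t)}\,dt<\infty.\tag{1.3}$$
The same integral appears in Levinson's theorem on normal families [11]. If $\omega(t)=\exp(-\exp t^{-\beta})$ near $0$, it converges exactly when $\beta<1$.

In Section 2 we show that (1.3) is sufficient, at minimizers of class $C^1$, for general Lagrangians $L(x,u,\nabla u)$. No differentiability or upper growth bound is required. In Section 3 we show that every modulus violating (1.3) admits a counterexample of the form (1.1). In fact a generic $g$ in a self-similar class gives one, and such a $g$ is $C^1$ and strictly convex. Corollary 3.3 states the resulting equivalence. We do not decide whether the principle can fail for $C^2$ strictly convex integrands.

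Three lemmas will be needed. We write $B_r$ for the ball of radius $r$ about $0$, put $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$, and set
$$\mathcal K=\{h\in\operatorname{Lip}(\mathbb R^n):\ h=0\text{ outside }\Omega,\ |\nabla h|\le1\}.$$
This set is compact under uniform convergence. Note that (1.2) implies, for each subgradient $V\in\partial G(\xi)$,
$$G(\zeta)\ge G(\xi)+V\cdot(\zeta-\xi)+c\,\omega(|\zeta-\xi|).\tag{1.4}$$

**Lemma 1.1** *Let $\omega:(0,1]\to[0,1]$ be nondecreasing and put $\sigma(\eta)=|\{t\in(0,1]:\omega(t)<\eta\}|$. Let $K>1$ and $0<\eta<1$. Then $\sum_{j\ge0}\sigma(\eta^{K^j})$ is finite if and only if (1.3) holds. In that case the sum tends to $0$ as $\eta\to0$.*

**Proof.** The sum equals $\int_0^1N(t)\,dt$, where $N(t)$ counts the $j\ge0$ with $K^j\log(1/\eta)<\log(1/\omega(t))$. Where $\omega>0$, the difference $N\log K-\log\log(e/\omega)$ is bounded. Where $\omega=0$, both terms are infinite. The last assertion follows by dominated convergence. □

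The next lemma replaces the $C^{1,\alpha}$ estimates.

**Lemma 1.2** *Let $\omega$ be a modulus satisfying (1.3), let $M\ge1$ and $0<\alpha\le1$. There is $\varepsilon_0=\varepsilon_0(\Omega,\omega,M,\alpha)>0$ with the following property. Suppose that $H:\overline\Omega\times\overline B_1\to\mathbb R$ satisfies*
$$|H(x,\xi)-H(y,\zeta)|\le M(|x-y|^\alpha+|\xi-\zeta|),$$
*and that each $H(x,\cdot)$ satisfies (1.2) with $c=1/M$. Let $h\in\mathcal K$ satisfy*
$$\int_\Omega H(x,\nabla h)\le\int_\Omega H(x,\nabla z)+M\int_\Omega|z-h|\qquad\text{for all }z\in\mathcal K.\tag{1.5}$$
*If $|h(x)-h(y)|\le\frac18|x-y|+\varepsilon_0$ for all $x,y\in\mathbb R^n$, then $|\nabla h|\le\frac12$.*

We postpone the proof to the appendix. Interior estimates of this kind are known near gradients at which the equation is elliptic [12, 13]. Lamy and Tione [14] obtained one for all strictly monotone autonomous equations in the plane. Our proof combines comparison with translates, as in the Hilbert–Haar theory, with level sets in the manner of De Giorgi; see [15] for both methods.

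The last lemma follows from the weak Harnack inequality of DiBenedetto and Trudinger [16].

**Lemma 1.3** *Let $v\ge0$ be Lipschitz in $\Omega$ and let $Q\ge1$. Suppose that*
$$\int_{\{\varphi>0\}}|\nabla v|^2\le Q\int_{\{\varphi>0\}}|\nabla(v+\varphi)|^2$$
*for every Lipschitz $\varphi\ge0$ with compact support in $\Omega$. Then $v\equiv0$, or $v>0$ in $\Omega$.*

## 2 Convex Lagrangians

Let $u_0\in C_0^1$ and consider
$$\Phi(u)=\int_\Omega[L(x,u,\nabla u)-F(x,u)]\,dx,$$
where the value $+\infty$ is allowed. We use three hypotheses.

**(H1)** The function $L:\overline\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$ is convex in its last variable, and $F$ is a Carathéodory function with $F(x,0)=0$. For some $\alpha\in(0,1]$, on each bounded set,
$$|L(x,u,\xi)-L(y,u',\xi)|\le C(|x-y|^\alpha+|u-u'|),\qquad|F(x,u)-F(x,u')|\le C|u-u'|.$$

**(H2)** There are $c,\rho>0$ such that $L(x,u,\cdot)$ satisfies (1.2) on $\nabla u_0(x)+\overline B_\rho$ whenever $|u-u_0(x)|\le\rho$.

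**(H3)** For some $c,C>0$ we have $L(x,u,\xi)-F(x,u)\ge c|\xi|^p-C(1+|u|^q)$. Here $1<p<q<\infty$, and $q\le np/(n-p)$ if $p<n$.

**Theorem 2.1** *Assume (H1) and (H2), with a modulus satisfying (1.3). Let $u_0\in C_0^1$ be a local minimizer of $\Phi$ in the $C_0^1$ topology.*

*(a) There is $\varepsilon>0$ such that $\Phi(v)\ge\Phi(u_0)$ for all $v\in W_0^{1,1}(\Omega)$ with $\|v-u_0\|_\infty\le\varepsilon$.*

*(b) If (H3) also holds, there is $\varepsilon>0$ such that $\Phi(v)\ge\Phi(u_0)$ for all $v\in W_0^{1,p}(\Omega)$ with $\|v-u_0\|_q\le\varepsilon$. In particular, $u_0$ is a local minimizer in the $W_0^{1,p}$ topology.*

We replace $v$ by the minimizer of a problem with an $L^1$ penalty. Such penalties are familiar in geometric problems; see [17].

**Proof. 1.** Let $D=\operatorname{diam}\Omega$. Multiplying the unknown by a large constant $N$ replaces $\omega(t)$ by $\omega(t/N)$, and this preserves (1.3). We may therefore assume that $\rho\ge2D+3$ and
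$$\Phi(u_0+\varphi)\ge\Phi(u_0)\tag{2.1}$$
for all $\varphi\in C_0^1$ with $|\nabla\varphi|\le2$. Mollifying $\operatorname{sign}(\varphi)(|\varphi|-1/j)_+$ and letting $j\to\infty$ extends (2.1) to all $\varphi\in2\mathcal K$.

Let $C_0$ be a Lipschitz constant for $L$ in $u$ and in $\xi$, and for $F$ in $u$, on the region in (H2). Fix $U\in C^\infty(\overline\Omega)$ with $U=0$ on $\partial\Omega$ and $|\nabla(U-u_0)|\le\frac18$.

**2.** Let $\Lambda$ be a constant, chosen below independently of $v$. By compactness and convexity, the functional $\Phi(\cdot)+\Lambda\|\cdot-v\|_1$ has a minimizer $w$ in $U+\mathcal K$. Comparing $w$ with $u_0$ and using (2.1), we get
$$\Phi(w)\ge\Phi(u_0),\qquad\|w-v\|_1\le\|u_0-v\|_1.$$
Since $w-u_0\in2\mathcal K$, it follows that $\|w-u_0\|_\infty\le C\varepsilon^{1/(n+1)}$.

The function $h=w-U$ satisfies (1.5) with $H(x,\xi)=L(x,w(x),\nabla U(x)+\xi)$. The hypotheses on $H$ in Lemma 1.2 hold, with $M$ independent of $v$. Moreover,
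$$|h(x)-h(y)|\le\tfrac18|x-y|+2\|w-u_0\|_\infty.$$
Hence $|\nabla h|\le\frac12$ for small $\varepsilon$, so the gradient constraint is inactive.

**3.** Let $L'(x;\zeta)$ be the one-sided derivative of $L(x,w(x),\cdot)$ at $\nabla w(x)$ in the direction $\zeta$. It is $C_0$-Lipschitz in $\zeta$. For $\varphi\in C_c^\infty(\Omega)$ and small $t>0$, the function $w+t\varphi$ is admissible. Letting $t\to0$, and using the convexity of the penalty, we obtain
$$\int_\Omega\big[L'(x;\nabla\varphi)+2C_0|\varphi|+\Lambda(|w+\varphi-v|-|w-v|)\big]\ge0.$$
The left side is continuous in $\varphi\in W_0^{1,1}$. Taking $\varphi=z:=v-w$ gives $\int L'(x;\nabla z)\ge(\Lambda-2C_0)\int|z|$. Consequently
$$\Phi(v)-\Phi(w)\ge\int_\Omega[\mathcal E+(\Lambda-2C_0)|z|],\tag{2.2}$$
where
$$\mathcal E=L(x,v,\nabla v)-F(x,v)-L(x,w,\nabla w)+F(x,w)-L'(x;\nabla z).$$

**4.** Put $\varepsilon_1=\min\{1,c\,\omega(1)/(2C_0)\}$, with $c$ from (H2). We claim that $\mathcal E\ge-2C_0|z|$ wherever $|z|\le\varepsilon_1$.

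If $|\nabla z|\le1$, this follows from convexity and the Lipschitz dependence on $u$. If $|\nabla z|>1$, let $\mathbf e=\nabla z/|\nabla z|$. Convexity and (1.4) give
$$\begin{aligned}L(x,v,\nabla v)-L(x,v,\nabla w)&\ge|\nabla z|\,[L(x,v,\nabla w+\mathbf e)-L(x,v,\nabla w)]\\&\ge|\nabla z|\,[L'(x;\mathbf e)+c\,\omega(1)-2C_0|z|]\ \ge\ L'(x;\nabla z),\end{aligned}$$
and the claim follows again.

In case (a) we have $|z|\le\varepsilon_1$ almost everywhere once $\varepsilon$ is small. With $\Lambda=4C_0$, inequality (2.2) gives $\Phi(v)\ge\Phi(w)\ge\Phi(u_0)$.

**5.** In case (b) let $\hat z=(|z|-\varepsilon_1)_+$. On $\{|z|>\varepsilon_1\}$, hypothesis (H3) and Young's inequality yield
$$\mathcal E\ge c_1|\nabla\hat z|^p-C_1\hat z^q-C_1.$$
The constants do not depend on $\Lambda$ or $v$, because $w\in U+\mathcal K$. Choose $\Lambda=4C_0+C_1/\varepsilon_1$. Then (2.2) and the Sobolev inequality give
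$$\Phi(v)-\Phi(w)\ge c_2\|\hat z\|_q^p-C_1\|\hat z\|_q^q.$$
This is nonnegative for small $\varepsilon$, since $q>p$. □

**Remark 2.1** The theorem applies to $|\xi|^2+G(\xi)$ for every finite convex $G$, and to $\sum_i|\xi_i|^{p_i}$ for arbitrary $p_i>1$. It also applies to $|\xi|^p+a(x)|\xi|^r$ with $a\ge0$ Hölder continuous and no relation between $p,r>1$. The regularity $u_0\in C_0^1$ is a hypothesis. In this generality it is not automatic [7].

## 3 The orthotropic operator

Let $n\ge2$, $\mathbf 1=(1,\dots,1)$ and $\nu=\mathbf 1/\sqrt n$. We assume that
$$\Omega\cap B_1=\{x\in B_1:|x+\nu|>1\}.\tag{3.1}$$
The annulus $\{1<|x+\nu|<2\}$ is an example.

Let $\mathcal X$ be the set of even convex functions $g$ on $\mathbb R$ with
$$g(2t)=4g(t),\qquad t^2\le g(t)\le2t^2.$$
It is complete for the distance $\sup_{t\ne0}|g-\tilde g|/t^2$. Let $\mathcal X_l$ consist of the members of $\mathcal X$ that are affine between consecutive nodes of level $l$. These sets increase with $l$. For $g\in\mathcal X$ put
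$$E_l(g)=\operatorname{dist}(g,\mathcal X_l),\qquad G(\xi)=\sum_{i=1}^ng(\xi_i).$$

**Theorem 3.1** *Let $n\ge2$ and assume (3.1). Let $g\in\mathcal X$ satisfy*
$$\sum_{l\ge0}2^{-l}\log\log\frac e{E_l(g)}=\infty.\tag{3.2}$$
*Then there is $F\in C^2(\mathbb R)$, with $F(0)=0$ and $F''$ bounded, such that the functional (1.1) is nonnegative on $\mathcal K$ but negative along a sequence that tends to $0$ uniformly and in every $W_0^{1,p}(\Omega)$, $p<\infty$. Moreover:*

*(a) For every modulus $\omega$ violating (1.3), some $g\in\mathcal X$ satisfies (3.2) and makes $G$ $\omega$-convex on $\overline B_{1/2}$.*

*(b) All $g$ in a dense $G_\delta$ subset of $\mathcal X$ are $C^1$, are strictly convex, and satisfy (3.2).*

The proof depends on the fact that the boundary gradient estimate fails for these integrands.

**Lemma 3.2** *Assume (3.1) and (3.2), and let $\lambda>0$. Suppose that $v\in\mathcal K$, $v\ge0$, and*
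$$\int_\Omega[G(\nabla v+\nabla\varphi)-G(\nabla v)]\ge2\lambda\int_\Omega v\varphi\tag{3.3}$$
*for every Lipschitz $\varphi\ge0$ vanishing outside $\Omega$. Then $v\equiv0$.*

**Proof.** Suppose $v\not\equiv0$. We show that the slope of $v$ at the boundary point $0$ is infinite. Write
$$s=x\cdot\nu,\qquad x'=x-s\nu,\qquad y=x_1+\dots+x_n=\sqrt n\,s.$$
In $B_1$, the domain is $\{2s+|x|^2>0\}$. In $\Omega\cap B_{1/4}$ we have $d=|x+\nu|-1$, and hence
$$d\ge s,\qquad d\ge\tfrac13(2s+|x|^2).\tag{3.4}$$

**1.** *A first slope.* Since $|\xi|^2\le G(\xi)\le2|\xi|^2$, Lemma 1.3 gives $v>0$ in $\Omega$.

For a unit vector $\mathbf e$ with $|\mathbf e-\nu|\le\frac14$, let $A_{\mathbf e}(x)=\mathbf e\cdot(x+\nu)-1$. The sets $\{A_{\mathbf e}\ge0\}\cap\partial B_{1/2}$ lie in one compact subset of $\Omega$. So there is $c_0>0$ such that $c_0A_{\mathbf e}\le v$ on $\partial(\Omega\cap B_{1/2})$ for all these $\mathbf e$.

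Let $\varphi=(c_0A_{\mathbf e}-v)_+$ in $\Omega\cap B_{1/2}$ and $\varphi=0$ elsewhere. For a constant vector $V\in\partial G(c_0\mathbf e)$, inequality (3.3) gives $2\lambda\int v\varphi\le\int V\cdot\nabla\varphi=0$. Thus $\varphi=0$. Choosing $\mathbf e=(x+\nu)/|x+\nu|$, we obtain
$$v\ge c_0d\quad\text{in }\Omega\cap B_{1/4}.\tag{3.5}$$
Put $a_0=c_0/(2\sqrt n)$, which is less than $1$ because $v\le d$. Let $P(a,R)$ denote the assertion
$$v\ge ay-R^4\quad\text{in }\Omega\cap\overline B_R.$$
By (3.4) and (3.5), $P(2a_0,R)$ holds for $R<\frac14$.

Steps 2–4 prove the following claim. Constants, and the required smallness of $R$, depend only on $n,\lambda,c_0$.

**Claim.** *Let $R$ be small, $R'=R^{124}$ and $\eta=(R')^{5(n+2)}$. Let $a_0\le a\le k\le b\le2$. Suppose that some $\tilde g\in\mathcal X$ within distance $\eta$ of $g$ is affine on $[a,k]$ and on $[k,b]$. Then $P(a+R,R)$ implies $P(b,R')$.*

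**2.** *A barrier.* Put $\rho=R^{41}$ and define
$$\chi=\min\big\{\rho^3,\ \max\{y,\ x_1-\rho,\dots,x_n-\rho\}\big\},$$
$$\psi_1=ay+R^4,\qquad\psi_2=ky+(b-k)\chi,\qquad\psi=\min\{\psi_1,\psi_2\}.$$
We check that $\psi\le v$ on $\partial(\Omega\cap B_R)$.

On $\partial\Omega\cap\overline B_R$ we have $y=-\sqrt n|x|^2/2$. If $|x|\le\rho$, then $\chi\le0$ and so $\psi_2\le0$. If $|x|>\rho$, then $\psi_2\le-a_0\rho^2/2+2\rho^3\le0$.

Now let $x\in\Omega\cap\partial B_R$ with $\psi(x)>0$, so that $y>-2\rho^3/a_0$. If $y\le2R^3$, then (3.4) and (3.5) give $v\ge c_0R^2/4\ge\psi_1$. If $y\ge2R^3$, then $P(a+R,R)$ gives $v\ge ay+R^4=\psi_1$.

We also note that
$$\Omega\cap B_R\cap\{\chi<\rho^3\}\subset\overline B_{8n\rho}.\tag{3.6}$$
Indeed, on this set $x_i<2\rho$ for all $i$, and therefore
$$|x|\le\sum_i|x_i|=2\sum_i(x_i)_+-y\le4n\rho+\tfrac12\sqrt n|x|^2.$$

**3.** *A flux.* Put $T=R^5$ and $\ell(s)=T^8+T^4(s-T/4)_+$. Let $\beta(s)$ take the values
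$$1,\quad1-T^3,\quad1-T^3,\quad0\qquad\text{at}\qquad s=T/8,\quad T/4,\quad3T/8,\quad T/2.$$
Extend $\beta$ affinely between these points and by constants outside them. Define
$$Z=\beta(s)\Big(\frac{T^8}{\ell(s)}\Big)^{n-1}\Big(\mathbf 1+\sqrt n\,\frac{\ell'(s)}{\ell(s)}\,x'\Big)\quad\text{if }|x'|<\ell(s),$$
and $Z=0$ elsewhere.

We have $Z=\mathbf 1$ in $B_{T^8}$, which contains the set in (3.6). Also $Z\in[0,1]^n$ almost everywhere, because $\beta\le1-T^3$ wherever $\ell'\ne0$, and $0\le\ell'\le T^4$.

The field $\ell^{1-n}(\nu+\ell'x'/\ell)$ is divergence free and tangent to the surface $|x'|=\ell(s)$. Hence the distribution $\operatorname{div}Z$ equals $\sqrt n\,\beta'(T^8/\ell)^{n-1}$ in $\{|x'|<\ell\}$ and zero elsewhere. On $(T/8,T/4)$ we have $|\beta'|=8T^2$. On $(3T/8,T/2)$ we have $|\beta'|\le8/T$ and $T^8/\ell\le8T^3$. Since $n\ge2$,
$$|\operatorname{div}Z|\le CT^2,\qquad\operatorname{div}Z=0\ \text{ for }s<T/8.\tag{3.7}$$

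Let $m_-\le m_+$ be the one-sided derivatives of $\tilde g$ at $k$. They are bounded by an absolute constant. Set
$$V=m_-\mathbf 1+(m_+-m_-)Z,\qquad\tilde G(\xi)=\sum_i\tilde g(\xi_i).$$
Where $s<T/2$ we have $\psi_2-\psi_1\le CT-R^4<0$. So almost every point of $\Omega\cap B_R$ falls under one of three cases:

- $\psi_1\le\psi_2$. Then $\nabla\psi=a\mathbf 1$ and $V=m_-\mathbf 1$.
- $\psi_2<\psi_1$ and $\chi=\rho^3$. Then $\nabla\psi=k\mathbf 1$ and $V\in[m_-,m_+]^n$.
- $\psi_2<\psi_1$ and $\chi<\rho^3$. Then $\nabla\psi\in[k,b]^n$ and, by (3.6), $V=m_+\mathbf 1$.

In each case $V\in\partial\tilde G(\nabla\psi)$.

**4.** *Comparison.* Let $\varphi=(\psi-v)_+$ in $\Omega\cap B_R$ and $\varphi=0$ elsewhere. By Step 2, $\varphi$ is admissible in (3.3), with Lipschitz constant at most $2\sqrt n+1$. Since $|g-\tilde g|\le4\eta$ on $[-2,2]$,
$$2\lambda\int v\varphi\le C\eta+\int_{\{\varphi>0\}}[\tilde G(\nabla\psi)-\tilde G(\nabla v)]\le C\eta+\int V\cdot\nabla\varphi.$$
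By (3.7), the last integral is at most $CT^2\int_{\{s\ge T/8\}}\varphi$. This is at most $\lambda\int v\varphi$, because $v\ge c_0s$.

Since $\varphi\le Cd\le Cv$ on its support, we conclude that $\int\varphi^2\le C\eta$. The Lipschitz bound now gives
$$\varphi\le C\eta^{1/(n+2)}\le(R')^4.$$
In $\overline B_{R'}$ we have $\chi=y$ and $\psi=by$. This proves the Claim.

**5.** *Iteration.* Let $R_j=R_0^{124^j}$ and $\eta_j=R_{j+1}^{5(n+2)}$. Take $R_0$ so small that the Claim applies and $\sum R_j\le a_0$. Condition (3.2) forces $E_l(g)\to0$, so there is a least $l_j$ with $E_{l_j}(g)<\eta_j$.

Apply Lemma 1.1 to the function equal to $E_l(g)$ on $(2^{-l-1},2^{-l}]$. Here $\sigma(\eta_j)=2^{-l_j}$, and so $\sum_j2^{-l_j}=\infty$. Define
$$b_0=2a_0,\qquad b_{j+1}=b_j-R_j+a_02^{-l_j-1}.$$
Then $b_j-R_j\ge a_0$ and $b_j\to\infty$.

Suppose $P(b_j,R_j)$ holds. Evaluating at $R_j\nu$ and using $|\nabla v|\le1$ gives $\sqrt n\,b_j\le1+R_j^3$. Thus $b_j\le1$ and $b_{j+1}\le2$.

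The gaps next to a node $t>0$ of level $l$ have length at least $t2^{-l-1}$. So the interior of $[b_j-R_j,b_{j+1}]$ contains at most one node of level $l_j$. The Claim, with $\tilde g\in\mathcal X_{l_j}$, yields $P(b_{j+1},R_{j+1})$.

By induction $b_j\le1$ for all $j$, which is a contradiction. □

**Proof of Theorem 3.1. 1.** Let $\lambda>0$ be the infimum of $\int G(\nabla u)/\int u^2$ over $H_0^1\setminus\{0\}$, and put
$$\Phi_0(u)=\int_\Omega[G(\nabla u)-\lambda u^2]\ge0.$$
As $\Phi_0(2u)=4\Phi_0(u)$, we may normalize a minimizing sequence by $1\le\|u\|_2\le2$. The direct method then gives $v_*\in H_0^1\setminus\{0\}$ with $\Phi_0(v_*)=0$.

Call a functional *admissible* if it has the form $\Psi(u)=\Phi_0(u)-\int\Theta(u)$, where $\Theta$ is smooth, even, nondecreasing on $[0,\infty)$ and zero at $0$. Let $w\in\mathcal K$, $w\ge0$, $w\not\equiv0$. By Lemma 3.2, inequality (3.3) fails for $w$ and some $\varphi$. For every admissible $\Psi$ and $0<t\le1$, convexity gives
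$$\Psi(w+t\varphi)-\Psi(w)\le t\int_\Omega[G(\nabla w+\nabla\varphi)-G(\nabla w)-2\lambda w\varphi]<0.\tag{3.8}$$
Since $\Phi_0(|u|)=\Phi_0(u)$, it follows that $\Phi_0>0$ on $\mathcal K\setminus\{0\}$.

**2.** Fix a smooth even function $\vartheta$, nondecreasing on $[0,\infty)$, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$. Suppose that $\Phi_{m-1}$ is admissible and positive on $\mathcal K\setminus\{0\}$. By compactness and lower semicontinuity,
$$\inf\{\Phi_{m-1}(u):u\in\mathcal K,\ \|u\|_\infty\ge t\}>0\qquad\text{for each }t>0.\tag{3.9}$$
For $\tau=2^{-j}$ with $j$ large, let
$$\mu(\tau)=\inf\Big\{\frac{\Phi_{m-1}(u)}{\int\vartheta(u/\tau)}:\ u\in\mathcal K,\ \int\vartheta(u/\tau)>0\Big\}.$$
By (3.9) and compactness, $\mu(\tau)$ is positive and is attained at some $w_\tau\ge0$.

We claim that $\mu(\tau)=o(\tau^2)$. Multiply $v_*$ by a power of $2$ so that $\int\vartheta(v_*)>0$. Given $\delta>0$, approximation in $H_0^1$ gives $z\in C_c^\infty(\Omega)$ with $\Phi_0(z)<\delta\int\vartheta(z)$. For large $j$ we have $\tau z\in\mathcal K$, and so $\mu(\tau)\le\delta\tau^2$, as claimed. In particular $\Phi_{m-1}(w_\tau)\to0$, and (3.9) gives $\|w_\tau\|_\infty\to0$.

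Fix $\tau_m\le1$ such that $\mu(\tau_m)\le2^{-m}\tau_m^2$ and $\|w_{\tau_m}\|_\infty<1/m$. The admissible functional $\Phi_{m-1}(u)-\mu(\tau_m)\int\vartheta(u/\tau_m)$ vanishes at $w_{\tau_m}$. By (3.8), it is negative at some $z_m\in2\mathcal K$ with $\|z_m\|_\infty\le1/m$.

Choose $0<\mu_m<\mu(\tau_m)$ so close to $\mu(\tau_m)$ that
$$\Phi_m(u):=\Phi_{m-1}(u)-\mu_m\int_\Omega\vartheta(u/\tau_m)$$
is still negative at $z_m$. On $\mathcal K$ we have $\Phi_m\ge(1-\mu_m/\mu(\tau_m))\Phi_{m-1}$, so the induction continues.

**3.** Set
$$F(u)=\lambda u^2+\sum_{m\ge1}\mu_m\vartheta(u/\tau_m).$$
The series converges uniformly together with two derivatives. The functional $\Phi$ in (1.1) is the decreasing limit of the $\Phi_m$. Hence $\Phi\ge0$ on $\mathcal K$ and $\Phi(z_m)<0$. Finally,
$$\int_\Omega|\nabla z_m|^2\le\int_\Omega F(z_m)\to0,\qquad|\nabla z_m|\le2,$$
so $z_m\to0$ in every $W_0^{1,p}$, $p<\infty$.

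**4.** *Proof of (a).* Put $t_l=2\sqrt n\,2^{-l}$ and $\theta_l=\omega(t_l)/t_l^2$. The sequence $\theta_l$ is nonincreasing, and it tends to $0$ because (1.3) fails. With the interpolants $g_l$ of Section 1, define
$$g=\theta_0^{-1}\sum_{l\ge0}(\theta_l-\theta_{l+1})g_l.$$
The interpolation error satisfies
$$0\le g_i(t)-t^2\le4^{-l-1}t^2\qquad(i\ge l).\tag{3.10}$$
Thus $g\in\mathcal X$. Replacing each $g_i$ with $i>l$ by $g_l$ shows that
$$E_l(g)\le4^{-l}\theta_l/\theta_0=C\omega(t_l).$$
As $\omega$ is monotone and (1.3) fails, (3.2) follows.

Let $\xi\ne\zeta$ lie in $\overline B_{1/2}$, and choose $l$ with $t_l/2\le|\xi-\zeta|<t_l$. Some coordinate satisfies $|\xi_j-\zeta_j|\ge2^{-l}$. For $i\ge l$, (3.10) gives
$$g_i(\xi_j)+g_i(\zeta_j)-2g_i\big(\tfrac{\xi_j+\zeta_j}2\big)\ge\tfrac12\,4^{-l}-\tfrac18\,4^{-l}.$$
All other contributions to the left side of (1.2) are nonnegative. That side is therefore at least $\frac38\,4^{-l}\theta_l/\theta_0\ge c\,\omega(|\xi-\zeta|)$.

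**5.** *Proof of (b).* Interpolating $(1-\delta)g+\delta t^2$ shows that $\bigcup_l\mathcal X_l$ is dense in $\mathcal X$. Hence the open sets
$$\{g:\ E_l(g)<\exp(-\exp2^l)\text{ for some }l\ge m\},\qquad m\ge1,$$
are dense. On their intersection, infinitely many terms of (3.2) are at least $1$.

The rest is Klee's category argument [18]. Strict convexity amounts to strict midpoint inequalities at pairs of distinct rationals. It is thus a $G_\delta$ property, and it holds for all $(1-\delta)g+\delta t^2$ with $0<\delta<1$.

The functions whose derivative jumps by at least $1/m$ somewhere in $[1,2]$ form a closed set. So being $C^1$ is also a $G_\delta$ property. It holds on the dense set of averages $\int\kappa(r)r^{-2}g(rt)\,dr$, where $\kappa$ is a smooth probability density supported near $1$. Baire's theorem finishes the proof. □

**Remark 3.1** If failure in $H_0^1$ is all that is wanted, $F$ can be taken of class $C^\infty$. Choose $c_j\in(0,1]$ with $\Phi_0\ge c_j$ on $\{u\in\mathcal K:\|u\|_\infty\ge2^{-j}\}$, and let
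$$F(u)=\lambda u^2+|\Omega|^{-1}\sum_{j\ge1}2^{-j^2}c_j\,\vartheta(2^ju).$$
Then $\Phi\ge0$ on $\mathcal K$, while $\Phi(2^{-i}v_*)<0$ for every $i$.

Together, the two theorems give the characterization.

**Corollary 3.3** *Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be any smooth bounded domain, and let $\omega$ be a modulus. The following are equivalent.*

*(i) $\displaystyle\int_0^1\log\log\frac e{\omega(t)}\,dt<\infty$.*

*(ii) Whenever (H1)–(H3) hold and $u_0\in C_0^1$ is a local minimizer of $\Phi$ in the $C_0^1$ topology, $u_0$ is a local minimizer in the $W_0^{1,p}$ topology.*

**Proof.** Theorem 2.1 shows that (i) implies (ii). Suppose that (i) fails. Deform a small piece of $\partial\Omega$ into a concave spherical cap, and then apply a similarity. This gives a diffeomorphism $Y$ from $\overline\Omega$ onto the closure of a domain satisfying (3.1).

Put $B=(DY)^{-T}$ and $J=|\det DY|$, and choose $C$ with $|B(x)\xi|\ge|\xi|/C$. Take $g$ and $F$ from Theorem 3.1(a) for the modulus $C^{-2}\omega(Ct)$, which also violates (1.3). The change of variables produces the functional
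$$\int_\Omega J(x)\big[G(B(x)\nabla u)-F(u)\big]dx.$$
It satisfies (H1)–(H3) with $u_0=0$, $p=2$ and the modulus $\omega$. Thus (ii) fails. □

## 4 Appendix

**Proof of Lemma 1.2.** Put $\gamma=\alpha/10$ and fix an integer $N>2n/\gamma$. Below, $r$ is small. Its required smallness and all constants depend only on $\Omega,\omega,M,\alpha$. With $\sigma$ as in Lemma 1.1, set $\delta=\delta(r)=2\sigma(r^\gamma)$. Then $\delta\to0$ as $r\to0$, and
$$\delta\ge2r^{\gamma/2},\qquad\omega(t)\ge r^\gamma\ \text{ for }t>\delta/2.\tag{4.1}$$
We show that a slope bound at scale $r$ passes to scale $r^{1+\gamma}$ with a loss of only $2(N+1)\delta$.

**1.** *The boundary step. Let $0\le k\le\frac12$, and suppose $h\le kd$ where $d\ge r$. Then $h\le(k+2(N+1)\delta)d$ where $d\ge r^{1+\gamma}$.*

Let $\rho=r^{1+2\gamma}$. For $0\le j\le N+1$ put
$$k_j=k+j\delta<1,\qquad\phi_j=(h-k_jd-j\rho)_+,\qquad S_j=\{\phi_j>0\}.$$
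Then $S_j\subset\{0<d<r\}$, where $d$ is smooth. Also $\phi_j\le r$ and $|\nabla\phi_j|\le2$. Taking $z=\min\{h,k_jd+j\rho\}\in\mathcal K$ in (1.5) gives
$$\int_{S_j}[H(x,\nabla h)-H(x,k_j\nabla d)]\le Mr|S_j|.\tag{4.2}$$

Cover $\{0<d<r\}$ by balls of radius $\sqrt r$ with bounded overlap and with centers $x^i$ in this set. Let $\zeta_i$ be a subordinate partition of unity with $|\nabla\zeta_i|\le Cr^{-1/2}$. Choose $V^i\in\partial_\xi H(x^i,k_j\nabla d(x^i))$, so that $|V^i|\le M$, and set $V=\sum_i\zeta_iV^i$.

In the $i$-th ball, $|\nabla d(x)-\nabla d(x^i)|\le C\sqrt r<\delta/2$. Freeze the first argument of $H$ at $x^i$, apply (1.4) and (4.1), and sum against $\zeta_i$. Almost everywhere on $S_j$ this gives
$$H(x,\nabla h)-H(x,k_j\nabla d)\ge V\cdot\nabla\phi_j+M^{-1}r^\gamma\,1_{\{|\nabla\phi_j|\ge\delta\}}-Cr^{\alpha/2}.$$
Moreover $|\int V\cdot\nabla\phi_j|=|\int\phi_j\operatorname{div}V|\le C\sqrt r\,|S_j|$. So (4.2) yields
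$$|\{|\nabla\phi_j|\ge\delta\}|\le Cr^{4\gamma}|S_j|.$$

Now let $\psi=(\phi_j-\delta d)_+$ and $X=(r-d)\nabla d$. We have $\psi\ge\rho$ on $S_{j+1}$ and $\operatorname{div}X\le-\frac12$ in $\{0<d<r\}$. Hence
$$\tfrac12\rho|S_{j+1}|\le\int X\cdot\nabla\psi=\int_{\{\psi>0\}}(r-d)(\nabla d\cdot\nabla\phi_j-\delta)\le2r\,|\{|\nabla\phi_j|\ge\delta\}|.$$
It follows that $|S_{j+1}|\le Cr^{2\gamma}|S_j|\le r^\gamma|S_j|$. Therefore
$$|S_N|\le r^{N\gamma}|\Omega|<|B_{r^2}|.$$
If $S_{N+1}$ were nonempty, $\phi_N$ would exceed $\rho$ somewhere, and $S_N$ would contain a ball of radius $\rho/2\ge r^2$. So $h\le k_{N+1}d+(N+1)\rho$. Since $\rho\le\delta d$ where $d\ge r^{1+\gamma}$, the assertion follows.

The same argument applies to $-h$, with the integrand $H(x,-\xi)$.

**2.** *The interior step. Let $0\le k\le\frac12$. Suppose that $|h|\le kd$ everywhere, and that $|h(x)-h(y)|\le k|x-y|$ for $|x-y|\ge r$. Then*
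$$|h(x)-h(y)|\le(k+2(N+1)\delta)|x-y|\qquad\text{for }|x-y|\ge r^{1+\gamma}.$$

Fix a unit vector $\mathbf e$. For $0<t\le r$ and $\kappa\ge k$ let
$$\phi=\phi_{t,\kappa}=(h(\cdot+t\mathbf e)-h-\kappa t)_+.$$
Then $\phi\le r$ and $|\nabla\phi|\le2$. Because $|h|\le kd$, both $x$ and $x+t\mathbf e$ lie in $\Omega$ whenever $\phi(x)>0$.

Consider $z_1=h+\frac12\phi$ and $z_2=h-\frac12\phi(\cdot-t\mathbf e)$. For almost every $x$ with $\phi(x)>0$,
$$\nabla z_1(x)=\nabla z_2(x+t\mathbf e)=\tfrac12\big(\nabla h(x)+\nabla h(x+t\mathbf e)\big).$$
Hence $z_1,z_2\in\mathcal K$. Add the two inequalities (1.5) for $z_1$ and $z_2$, after translating the second. The Hölder continuity of $H$ and (1.2) give $\int\omega(|\nabla\phi|)\le Cr^\alpha|\{\phi>0\}|$. By (4.1),
$$|\{|\nabla\phi|\ge\delta\}|\le Cr^{9\gamma}|\{\phi>0\}|.\tag{4.3}$$

Now fix $\rho\in[r^{1+\gamma},r]$, and put $k_j=k+2j\delta$ and $S_j=\{\phi_{\rho,k_j}>0\}\subset\Omega$. For $x\in S_{j+1}$, let $i\ge1$ be the least integer with $x+i\rho\mathbf e\notin S_j$. Let $A_i$ be the set of points with a given value of $i$.

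For $x\in A_i$, summing increments gives
$$h(x+i\rho\mathbf e)-h(x)>k_ji\rho+2\delta\rho.$$
By hypothesis this forces $i\rho<r$, so $i<r^{-\gamma}$. Moreover,
$$\big[h(x+(i+1)\rho\mathbf e)-h(x+i\rho\mathbf e)\big]-\big[h(x+\rho\mathbf e)-h(x)\big]<-2\delta\rho.$$
These two inequalities show that $\phi=\phi_{i\rho,k_j}$ drops by at least $2\delta\rho$ from $x$ to $x+\rho\mathbf e$. So for almost every $x\in A_i$, we have $|\nabla\phi|\ge\delta$ on a part of this segment of length at least $\delta\rho/2$. By Fubini's theorem,
$$|A_i|\le2\delta^{-1}|\{|\nabla\phi|\ge\delta\}|.$$
On the other hand, $\{\phi>0\}\subset\bigcup_{m=0}^{i-1}(S_j-m\rho\mathbf e)$, which has measure at most $i|S_j|$. Using (4.3) and summing over $i<r^{-\gamma}$, we find
$$|S_{j+1}|\le C\delta^{-1}r^{7\gamma}|S_j|\le r^\gamma|S_j|.$$
As before, $|S_N|<|B_{r^2}|$. If $S_{N+1}$ were nonempty, $S_N$ would contain a ball of radius $\delta\rho\ge r^2$. Thus $S_{N+1}$ is empty. Since $\mathbf e$ and $\rho$ were arbitrary, the assertion follows.

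**3.** *Summation.* Let $r_j=r_0^{(1+\gamma)^j}$. By Lemma 1.1 and (1.3), we can choose $r_0$ so small that Steps 1 and 2 apply for all $r\le r_0$ and
$$2(N+1)\sum_{j\ge0}\delta(r_j)\le\tfrac18.$$
Take $\varepsilon_0=r_0/8$. Then $|h(x)-h(y)|\le\frac14|x-y|$ for $|x-y|\ge r_0$. In particular $|h|\le\frac14d$ where $d\ge r_0$.

Iterating Step 1 gives $|h|\le\frac38d$ everywhere. Iterating Step 2, starting from $k=\frac38$, gives $|h(x)-h(y)|\le\frac12|x-y|$ for all $x,y$. □
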